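# Subgraphs of Nearly Linear Size Determine Stochastic Block Models with Few Degree Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic block model with $K$ blocks is known to be determined, among all graphons, by the densities of subgraphs on $2K+1$ vertices if its blocks have distinct degrees, and on $4K^2-K$ vertices in general. We show that if no degree is shared by more than $\tau$ blocks, then $O(\tau K\log^2K)$ vertices suffice. For bounded $\tau$, this is optimal up to the logarithmic factor. The same bound holds with $\tau$ replaced by the rank of the connectivity matrix.

For arbitrary models we prove two weaker statements. First, $8K-4$ vertices determine the number of blocks and the unordered lists of parameters. Second, $O(\varepsilon^{-1}K\log^3K)$ vertices determine, up to relabeling, all block sizes and all but $\varepsilon K^2$ connection probabilities. We do not obtain exact identification with nearly linear size for all models.

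## 1 Introduction

Inference from subgraph densities is possible only if the chosen densities determine the model. Lovász and Sós [2] proved that finitely many do so for every stochastic block model (SBM), even against arbitrary graphons. With $K$ blocks, their subgraphs have up to $(10K)^K+K$ vertices. Lovász [3] reduced this to $4(2K+3)^8$, and Grzesik, Král' and Pikhurko [4] to $4K^2-K$.

Much smaller subgraphs work when the blocks have distinct degrees. The graph pencil method of Gunderson, Bravo-Hermsdorff and Orbanz [1] recovers such a model from stars and bistars with $O(K)$ vertices. The same assumption gives identifiability among block models from $2K$ nodes [6], and among all graphons from $2K+1$ vertices [4], improving a bound of Spencer [5].

The reason is that a polynomial in the degree singles out one block, at a cost of about $K$ pendant vertices. Reading off a connection probability takes only two such blocks. With ties, the same polynomial selects a group of blocks, and the groups must be aligned with one another. This can be a global problem. The graphs of Cai, Fürer and Immerman [7] have groups of size four and differ only in a parity that involves linearly many groups. Selecting that many groups separately costs order $K^2$ vertices. We know of no published subquadratic bound even for ties between pairs of blocks.

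This paper shows that the cost can be shared. If no degree is common to more than $\tau$ blocks, then $O(\tau K\log^2K)$ vertices suffice (Theorem 6). Nothing else is assumed about the parameters. The degree may also be replaced by other rooted densities of bounded size, so the theorem applies to models of constant degree in which, for example, triangle densities have few ties.

The proof has two steps. The first (Sections 3 and 4) constructs a gadget of linear size that places one root in each block, and turns the problem into one about polynomials. It already gives the results for low rank and for arbitrary models. The second (Section 5) builds the required polynomial. It shows that either selecting a few blocks gives cheap access to many others, or most blocks can be ignored.

Placing groups of roots in distinct blocks follows [4], where the gadgets have quadratic size. From graph isomorphism we borrow individualization, majority relations and the resulting components [9], random distinguishing sets [11], and subgroup chains for small color classes [8]. Bounds on the total degree of separating polynomials for weighted graphs appear in [12]. Our argument needs bounds on the degree in each variable.

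## 2 Notation and Definitions

All subgraphs are simple, logarithms are to base two, and implied constants are absolute. A graphon is a symmetric measurable function $U:[0,1]^2\to[0,1]$. The homomorphism density of a graph $g$ is
$$\mu(g,U)=\int\prod_{ij\in E(g)}U(x_i,x_j)\,dx.$$
For a rooted graph, the variables of the roots are not integrated. Gluing graphs along their roots multiplies their rooted densities. The result is simple as long as no pair of roots is joined twice. Densities extend linearly to combinations of graphs.

A *$K$-block model* $W=\mathrm{SBM}(\boldsymbol\pi,\mathbf B)$ is a step graphon with $K\ge2$ blocks, positive block sizes $\pi_k$, and a symmetric connectivity matrix $\mathbf B$ with distinct rows. The degree of block $k$ is $\sum_l B_{kl}\pi_l$.

We write $U\equiv_nW$ if all graphs with at most $n$ vertices have the same density in $U$ and $W$. Equivalently, the two random graphs on $n$ nodes have the same law. We say that *$n$ vertices force $W$* if every graphon $U\equiv_nW$ is, almost everywhere, a $K$-block model with the parameters of $W$ up to relabeling.

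For $s\ge1$, the *tie number* $\tau_s(W)$ is the largest number of blocks that agree on all singly rooted densities with at most $s$ non-root vertices. Thus $\tau_1(W)$ is the largest number of blocks with a common degree.

## 3 Mapping Densities to Unordered Parameters

### 3.1 Detecting Distinct Blocks

The *row* of a point $x$ is $U(x,\cdot)\in L^1[0,1]$. Let $\mathcal R_U$ be the support of the law of the row of a uniform point. Almost every row lies in $\mathcal R_U$.

**Lemma 1.** *For $m\ge2$ there is a linear combination $\Delta_m$ of graphs, each with $m$ pairwise nonadjacent roots and $3m-2$ other vertices, whose rooted density in any graphon is nonnegative and symmetric in the roots. For roots with rows in $\mathcal R_U$, it is positive exactly when these rows are distinct.*

*Proof.* For a list $S=(S_1,\dots,S_m)$ of subsets of $[m-1]$ and a set $T\subseteq[m-1]\times[m]$, put
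$$D_S(x,y)=\det\Big(\prod_{l\in S_i}U(x_j,y_l)\Big)_{i,j\le m},\qquad M_T(y,z)=\prod_{(l,a)\in T}U(y_l,z_a),$$
$$\Delta_m(x)=\sum_{S,T}\int\Big(\int D_S(x,y)M_T(y,z)\,dy\Big)^2dz .$$
Expanding the square uses two independent copies of $y$, and gives simple graphs of the stated size. The function is nonnegative and symmetric, and it vanishes when two rows agree.

Suppose that the rows lie in $\mathcal R_U$ and that $\Delta_m(x)=0$. Each inner integral vanishes for almost every $z$ and is continuous in the rows of $z$. It therefore vanishes at $z=x$. Since $D_S(x,\cdot)$ is a linear combination of the functions $M_T(\cdot,x)$, we get $D_S(x,y)=0$ for all $S$ and almost every $y$.

This is impossible when the rows are distinct, by an argument familiar from Hadamard extensions [10]. Let $u_y=(U(x_j,y))_{j\le m}$. Let $E_0\subset\mathbb R^m$ be the space of constant vectors, and put $E_l=E_{l-1}+u_{y_l}\circ E_{l-1}$, where $\circ$ is the entrywise product. A subspace that contains the constants and is preserved by almost every $u_y$ contains an algebra separating the coordinates, so it is $\mathbb R^m$. Hence, until $E_l=\mathbb R^m$, each step raises the dimension with positive probability. So $E_{m-1}=\mathbb R^m$ on a set of positive measure, and on that set some $D_S$ is nonzero. ∎

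### 3.2 Listing the Latent Parameters

**Theorem 2.** *Let $W$ be any $K$-block model, and let $U\equiv_{8K-4}W$. Then $U$ is a $K$-block model with the same multiset of block sizes and the same multiset of matrix entries. In particular, there are only finitely many possibilities for its parameters.*

*Proof.* By Lemma 1, $\int\Delta_m>0$ exactly when $|\mathcal R_U|\ge m$. The cases $m=K$ and $m=K+1$ use at most $4K+2\le8K-4$ vertices, so $|\mathcal R_U|=K$. As $U$ is symmetric, it is a $K$-block model.

In a $K$-block model, $\Delta_K$ equals a constant $\gamma>0$ when its roots lie in distinct blocks, and is zero otherwise. Therefore
$$\int\Delta_K(x)\Delta_K(x')\prod_{i,j\le K}\big(\lambda-U(x_i,x'_j)\big)=\Big(\int\Delta_K\Big)^2\prod_{k,l}(\lambda-B_{kl}).$$
With $e_j$ the elementary symmetric polynomial, we also have, for $0\le j\le K$,
$$\int\Delta_K(x)\,\Delta_K(x'_1,\dots,x'_j,x_{j+1},\dots,x_K)=\gamma^2\,(j!)^2(K-j)!\;e_j(\boldsymbol\pi)\prod_k\pi_k .$$
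Both left sides use at most $8K-4$ vertices. The first identity gives the multiset of entries. Dividing the second by its value at $j=0$ gives every $e_j(\boldsymbol\pi)$, and hence the multiset of sizes. ∎

**Remark 3 (Linear size is necessary).** Let $B_{kl}=f_kf_l$ with distinct $f_k\in(0,1)$. This model has rank one and distinct degrees. Its densities are $\prod_v m_{\deg v}$, where $m_j=\sum_k\pi_kf_k^j$. The map $(\boldsymbol\pi,\mathbf f)\mapsto(m_0,\dots,m_{2K-1})$ has a nonsingular Jacobian, of confluent Vandermonde form. Varying only $m_{2K-1}$ gives a continuum of different models that agree on all graphs with at most $2K-1$ vertices.

## 4 From Polynomials to Subgraphs

By Theorem 2, it remains to compare two $K$-block models. Fix a linear combination of singly rooted graphs with at most $s$ non-root vertices, and call its value at a block the *label* of that block.

A *configuration* assigns a size and a label to each point of $[K]$, and an entry to each ordered pair. Let $\theta$ and $\theta'$ be the configurations of $W$ and $U$. Their entries are symmetric, but we give each ordered pair its own variable. A *certificate* is a polynomial $P$ with
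$$P(\theta)\ne0,\qquad P(\sigma\theta')=0\quad\text{for every permutation }\sigma.$$
Its *load* on a variable is its degree in that variable. Its *label cost* is its total degree in the labels.

### 4.1 Converting Certificates

**Lemma 4.** *Let $L\ge1$ be an integer. Suppose that a certificate has load at most $L$ on each size, load at most $L^2$ on each entry, and label cost at most $\Lambda$. Then the two models differ on a graph with $O(LK\log K+s\Lambda)$ vertices.*

*Proof.* Choose sets $I_1,\dots,I_p$ that separate the elements of $[K]$, with $p=\lceil\log K\rceil$, and put $I_0=[K]$. Start with $K$ roots $x$ carrying a copy of $\Delta_K$. To *attach* another tuple $x'$, multiply by
$$\prod_{a=0}^p\Delta_K\big(x'_{I_a},\,x_{[K]\setminus I_a}\big).$$
This product is nonzero exactly when $x'$ occupies distinct blocks and each $x'_{I_a}$ occupies the same set of blocks as $x_{I_a}$. That means that $x'_u$ lies in the block of $x_u$ for every $u$.

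Consider a monomial of $P^2$, with exponent $\alpha_u\le2L$ on the size of $u$. Attach $2L$ tuples of new roots. Then attach $2L$ further tuples, where the $a$-th has a new root in position $u$ if $\alpha_u\ge a$ and reuses $x_u$ otherwise. Position $u$ now has $2L+1+\alpha_u$ roots.

There are at least $4L^2$ pairs of roots between two positions, and at least $2L^2$ within one. So the entry factors of the monomial can be represented by distinct edges. Each label factor is represented by gluing on its rooted graphs.

Sum over the monomials with their coefficients, and unroot. In a model with configuration $\theta$, the density is
$$\gamma^{1+4L(p+1)}\Big(\prod_k\pi_k\Big)^{2L+1}\sum_\sigma P(\sigma\theta)^2 .$$
It is positive for $W$, while the corresponding density for $U$ is zero. ∎

### 4.2 Pinning Parameters

We build a certificate as a product of factors that are nonzero at $\theta$. A relabeling of the second configuration *survives* if no factor so far vanishes on it. We maintain a group $G$ and a representative $\theta'$ such that all survivors lie in $G\theta'$. Initially $G$ is the symmetric group. If no survivor remains, we *stop* with a certificate.

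Let $Z$ be a $G$-invariant set of variables, and let $c$ be a number. To *pin $c$ on $Z$*, use the factor
$$\prod_{e\in Z:\ \theta_e\ne c}(X_e-c). \tag{1}$$
There is one exception. If $\theta$ and $\theta'$ have different multisets of values on $Z$, we instead use a value that is more frequent in $\theta'$. Its factor vanishes on $G\theta'$, and we stop.

Otherwise, by counting, each survivor has the value $c$ on exactly the same subset of $Z$ as $\theta$. We replace $\theta'$ by a survivor and $G$ by the stabilizer of that subset. In all cases the load is at most one on each variable of $Z$. Below, we describe each construction on the assumption that it has not yet stopped.

### 4.3 Comparing Censuses

Before treating ties, we give a simpler use of pinning.

**Theorem 5.** *Let $W$ be any $K$-block model.*

*(a) If $\mathbf B$ has rank $r$, then $O(rK\log^2K)$ vertices force $W$.*

*(b) For $0<\varepsilon<1$ there is $n=O(\varepsilon^{-1}K\log^3K)$ with the following property. Every graphon $U\equiv_nW$ is a $K$-block model that, after relabeling, has the same $\boldsymbol\pi$ and differs from $\mathbf B$ in at most $\varepsilon K^2$ entries.*

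*Proof.* For $y\in[K]^r$, the *signature* of a block $u$ is $(\pi_u,B_{uy_1},\dots,B_{uy_r})$. The *pattern* of $(u,v)$ consists of the two signatures and $B_{uv}$. The *census* $N_y$ counts the pairs with each pattern. We first show that $O(rK\log^2K)$ vertices determine the multiset $\{N_y\}_y$.

Suppose that the multisets of the two models differ. Their difference is a nonzero signed measure on at most $2K^r$ vectors. Choose a coordinate that varies on its support, and restrict to a value taken on at most half of the support. Repeat until one vector remains. This gives at most $1+r\log K$ patterns whose counts have different joint distributions in the two models.

Pin, on all sizes and on all entries respectively, each size and each entry value in these patterns. A survivor would have the same counts of these patterns as $\theta$ for every $y$, so there is none. The loads are $O(r\log K)$ on sizes and $O(r^2\log K)$ on entries. Lemma 4 proves the claim.

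So for each $y$ there is $y'$ with $N_y=N'_{y'}$. The signature classes then have matching cardinalities, and we relabel $U$ so that signatures agree. Now $\boldsymbol\pi=\boldsymbol\pi'$, and the two matrices have the same multiset of entries on each product of two classes.

For (a), let $y$ index columns that span the column space. The rows are distinct, so the classes are singletons and $\mathbf B=\mathbf B'$.

For (b), take $r=\lceil8\varepsilon^{-1}\ln K\rceil$. By a union bound over pairs of rows, some $y$ separates every two rows that differ in at least $\varepsilon K/4$ places. Choose $u,v$ uniformly, and $u',v'$ uniformly from their classes. Changing one index at a time gives $\Pr[B_{uv}\ne B_{u'v'}]\le\varepsilon/2$. Thus at most $\varepsilon K^2/2$ entries of $\mathbf B$ differ from a most frequent value in their product of classes. The same holds for $\mathbf B'$ with the same values. ∎

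## 5 From Tied Degrees to a Stochastic Block Model

**Theorem 6.** *For every $s\ge1$, every $K$-block model $W$ is forced by $O\big(s\,\tau_s(W)\,K\log^2K\big)$ vertices. In particular, $O(\tau K\log^2K)$ vertices suffice if no degree is shared by more than $\tau$ blocks.*

Write $\tau=\tau_s(W)$. Take as label a generic combination of the rooted graphs in question, so that each label occurs at most $\tau$ times in $\theta$. Put
$$\eta=\frac1{80\tau},\qquad \kappa=\big\lceil2\log((2\tau)!)\big\rceil=O(\tau\log K).$$
Suppose that $\theta'$ is not a relabeling of $\theta$. By Theorem 2 and Lemma 4, it suffices to find a certificate with
$$\text{size load }O(\tau),\qquad\text{entry load }O(\tau^2\log^2K),\qquad\text{label cost }O(\kappa K\log K). \tag{2}$$

### 5.1 States and Strata

An *orbital* of $G$ is an orbit on ordered pairs. If an orbital $\Gamma$ lies in $V\times V'$ for orbits $V,V'$, its *density* is $|\Gamma|/(|V||V'|)$. We write $\Gamma(u)=\{z:(u,z)\in\Gamma\}$. A group is *closed* if it contains every permutation that preserves all its orbitals. Stabilizing a set of points or of pairs preserves closedness.

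We will sometimes discard points. The state consists of the remaining set $\Omega$, a closed group $G$ on $\Omega$, and the restricted configurations. Throughout, $\theta\notin G\theta'$, and every survivor restricts to an element of $G\theta'$.

An orbit is *small* if it has at most $\tau$ points, and *large* otherwise. To *locate* $u$ in an invariant set $Z$ is to pin the label of $u$ on $Z$. This has label cost at most $|Z|$ and makes the orbit of $u$ small.

The state also includes a $G$-invariant partition into *strata*. Each large orbit is a union of at most $2\tau$ strata, necessarily of equal size. Each point of a small orbit is its own stratum. The initial orbit, if large, is one stratum. When $G$ shrinks, we intersect the strata with the new orbits and split small orbits into singletons.

Let $A(u)$ be the stratum of $u$, and define
$$\phi(u)=\log|Gu|+\log|A(u)|,\qquad \Phi=\sum_u\phi(u),$$
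with $\phi=0$ on discarded points. Then $\phi\le2\log K$, and $\phi$ never increases. An operation is *affordable* if its label cost is $O(\kappa)$ times the decrease of $\Phi$. An orbit *advances* if $\phi$ drops by at least $\eta$ at each of its points.

**Lemma 7.** *Let $V$ be a large orbit, let $G$ act on a set $I$ with $|I|\le2\tau$, and let $F$ be a $G$-invariant function on $I\times V$. Suppose that some $F(i,\cdot)$ is not constant on some stratum. Then $\phi$ can be reduced by at least $1$ throughout $V$, at label cost at most $\kappa|V|$.*

*Proof.* Refine the strata of $V$ by the vector $(F(i,u))_{i\in I}$. The new parts form an invariant partition, so they are at most half as large as the strata. If there are at most $2\tau$ parts, adopt them as strata.

Otherwise, note that an element fixing $I$ and each old stratum of $V$ fixes each part. So the group induced on the parts has order at most $((2\tau)!)^2$. While some orbit contains more than half of $V$, locate a point in it. That orbit meets more than $\tau$ parts, whereas the new orbit of the located point meets at most $\tau$. Hence the induced group shrinks each time, which can happen at most $\kappa$ times. ∎

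**Tidying.** To *tidy*, repeat the following. If $\theta$ and $\theta'$ have different multisets of entries on an orbital, stop using (1). If $\theta$ is nonconstant on an orbital and one value fills at least a fraction $1/(4\tau)$ of it, pin that value there.

After such a pin, each affected pair either lies in a constant orbital or has had its orbital shrink by a factor $1-1/(4\tau)$ or better. So all tidying together has load $O(\tau\log K)$.

An orbital is *owned* if, in each of $\theta$ and $\theta'$, the entry of a pair $(u,z)$ in it depends only on $u$ and $A(z)$. This property is inherited as orbitals and strata shrink. It holds automatically when $z$ lies in a small orbit.

A *channel from $V$* is an owned orbital $\Gamma\subseteq V\times V'$, with $V$ large, on which $\theta$ is nonconstant. Let $Y(\Gamma,c)$ be the set of $u\in V$ that have entry $c$ on some pair $(u,z)\in\Gamma$. Pinning $c$ on $\Gamma$ makes this set invariant. In a tidy state,
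$$|Y(\Gamma,c)|\le|V|/2. \tag{3}$$
Indeed, the stabilizer of $u$ is transitive on $\Gamma(u)$, so $\Gamma(u)$ is divided equally among at most $2\tau$ strata. Hence $c$ fills at least a fraction $|Y(\Gamma,c)|/(2\tau|V|)$ of $\Gamma$.

As long as a large orbit remains, we tidy and then make the first applicable one of five moves.

### 5.2 Regularizing Relations

**Move 1.** If a large orbit has fewer than $6\tau$ points, locate all of them. The total label cost of these moves is at most $6\tau K$.

In the other moves, every large orbit $V$ starts with at least $6\tau$ points, so its strata have at least three. If $V$ has not yet advanced during a move, it contains a current large orbit $V^*$ with $|V\setminus V^*|<\eta|V|$. Applying Lemma 7 to $V^*$ advances $V$.

Call a function on $V$ *irregular* if it cannot be made constant on every stratum by deleting at most $\eta|V|$ points.

**Move 2.** This move has three cases, taken in order.

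*(a)* Suppose that $y$ lies in a small orbit and that the orbital of $(u,y)$ varies as $u$ ranges over a stratum. Apply Lemma 7 with $I=Gy$.

*(b)* Suppose that $V,V'$ are large, that $|V|\le|V'|$, and that for some $u\in V$ the orbital of $(u,z)$ is an irregular function of $z\in V'$. Locate $u$ in $V$. If $V'$ has not advanced, this function, defined using the old orbitals, is nonconstant on a stratum of $V'^*$. Apply Lemma 7 with $I$ the new orbit of $u$. Either way $V'$ advances, which pays for locating $u$.

*(c)* Otherwise, for large $V,V'$ with $|V|\le|V'|$, each $u\in V$ and each stratum $A'\subseteq V'$, one orbital $F(A',u)$ contains at least $1-2\tau\eta=39/40$ of $\{u\}\times A'$. If it varies as $u$ ranges over a stratum, apply Lemma 7 with $I$ the set of strata of $V'$.

All three cases are affordable. When none applies, every product $A\times A'$ of strata has a *dominant* orbital, which contains at least $39/40$ of it. Call a pair *ordinary* if it lies in the dominant orbital of its strata, and *special* otherwise. These notions are symmetric and $G$-invariant, and they have the following properties.

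- Every pair involving a small orbit is ordinary.
- Each point has at most $\eta|V|$ special partners in each large orbit $V$.
- An ordinary orbital between large orbits has density at least $1/(4\tau)$.
- Diagonal pairs in large orbits are special.

### 5.3 Walking Along Special Pairs

**Move 3.** Suppose that $(u,v)$ and $(v,w)$ are special but $(u,w)$ is ordinary. Let $V_1,V_2,V_3$ be the orbits of $u,v,w$, and let $\delta_1,\delta_2\le\eta$ be the densities of the two special orbitals. By symmetry, assume that $\delta_1\ge\delta_2$. Put
$$q=\Big\lfloor\frac1{8\tau\delta_1}\Big\rfloor,\qquad M=\max\{\delta_1|V_2|,\ \delta_2|V_3|,\ \delta_2|V_2|,\ \delta_1|V_1|\}.$$

Consider the following random walk. Start at a uniform $u_1\in V_1$. For $i=1,\dots,q$, choose uniformly a triple $(u_i,v_i,w_i)$ in the orbit of $(u,v,w)$, given $u_i$. Then choose uniformly a triple $(u_{i+1},v'_i,w_i)$ in that orbit, given $w_i$. The walk visits $u_i,v_i,w_i,v'_i$ in turn.

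Given the walk up to $u_i$, the point $w_i$ is uniform on its neighborhood in an ordinary orbital. So its law is at most $4\tau$ times the uniform law. The same holds for $u_{i+1}$ given the walk up to $w_i$. Later choices preserve this bound, because they send uniform laws to uniform laws. Hence, in each of the four sequences, every term satisfies the bound conditionally on the earlier terms.

Let $\Gamma$ be the orbital of a step attaining $M$. Let $\delta\le\delta_1$ be its density, and let $a_1,\dots,a_q$ be the points from which this step starts. Each set $\Gamma(a_i)$ has $M$ points. Its expected overlap with the earlier such sets is at most $4\tau\delta\cdot qM\le M/2$. So there is a walk for which
$$\Big|\bigcup_i\Gamma(a_i)\Big|\ge qM/2 .$$

Locate the points of this walk in order. Once a point is located, the next lies in an invariant set of size at most $\tau M$. The label cost is thus at most $|V_1|+4q\tau M\le20\tau qM$, because $q\delta_1\ge1/(16\tau)$.

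Afterwards, each $\Gamma(a_i)$ lies in an invariant set that fills at most a fraction $\tau\delta\le1/2$ of its old orbit. So $\Phi$ drops by at least $qM/2$, and the move is affordable.

When Move 3 does not apply, being special is an equivalence relation on the union of the large orbits. Call its classes *clusters*.

### 5.4 Doubling or Dominance

**Move 4.** Suppose that an ordinary orbital between large orbits $V,V'$ is not owned, and neither is its transpose. Call $u\in V$ *rich* if its entries in $\theta$ form an irregular function on $V'$. Define rich points of $V'$ symmetrically.

*Case 1: at least a fraction $\eta$ of each orbit is rich.* Locate a rich point in the smaller orbit. We proceed in rounds, and end the move as soon as $V$ or $V'$ has advanced. In each round, every rich point located earlier in this move locates one more, as follows.

Let $y\in V$ be such a point; the other side is symmetric. First tidy. Since $y$ is rich, its entries are nonconstant on some stratum of $V'^*$. If the orbital of $(z,y)$ also varies on that stratum, Lemma 7 advances $V'$.

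Otherwise there is a channel $\Gamma\subseteq V'^*\times Gy$. There is a rich point $z\in V'^*$, since fewer than $\eta|V'|$ points are missing from it. Choose $c$ with $z\in Y(\Gamma,c)$. Pin $c$ on $\Gamma$, and then locate $z$ in $Y(\Gamma,c)$. By (3), every point of this set has had its orbit halved, which pays for the label cost.

The number of located rich points doubles in each round, so the move ends within $1+\log K$ rounds. The advance pays for the first location, so the move is affordable. Apart from tidying, it has load $O(\tau\log K)$, only on pairs between $V$ and $V'$. This is because a pair is used in a given round only by points $y$ of one small orbit.

*Case 2: fewer than $\eta|V|$ points of $V$ are rich,* after exchanging $V$ and $V'$ if necessary. Most rows are then nearly constant on each stratum. Their dominant values may be too numerous to pin, so we pin the positions of the exceptions.

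A *window* is a set $\{u\}\times A$, where $u\in V$ and $A$ is a stratum of $V'$. Its *defect* is the number of its entries that differ from a most frequent value. Put $a=\lfloor|A|/3\rfloor\ge1$. Let $X(\theta)$ consist of all pairs in windows of defect at least $a$, together with the minority pairs of the other windows. The defects sum to at most $2\eta|V||V'|$, and $|A|\le5a$. Hence
$$|X(\theta)|\le10\eta|V||V'|=|V||V'|/(8\tau). \tag{4}$$

The *content* of a window is its multiset of entries. Suppose that some content $\nu$ occurs in more windows of $\theta'$ than of $\theta$. For each window of $\theta$ with another content, take a factor $e_j(\text{window})-e_j(\nu)$ that is nonzero at $\theta$. The product has load one and leaves no survivor. We may therefore assume that contents occur equally often in the two configurations.

In each window, choose a graph whose edges join variables with different values in $\theta$.

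- If the defect is $d<a$, join each minority variable to two majority variables, using no majority variable twice. The minority variables form the only vertex cover of size at most $d$.
- If the defect is at least $a$, take a matching with $a$ edges. It exists because a complete multipartite graph has a matching of size $\min(\lfloor|A|/2\rfloor,\ |A|-\text{largest part})$.

Use the product of $X_e-X_{e'}$ over all these edges, which has load at most two.

In a survivor, the complement of any value class in a window is a vertex cover. So $\min(\text{defect},a)$ is, in every window, at least its value in $\theta$. The totals agree, so equality holds in every window. By the uniqueness of the small covers, each survivor has the same exceptional set $X$ as $\theta$. Replace $\theta'$ by a survivor and $G$ by the stabilizer of $X$.

Every orbital in $(V\times V')\setminus X$ is now owned. If Move 4 is later applied to orbits $V_1\subseteq V$ and $V_1'\subseteq V'$, the offending orbital lies in $X$ and has density at least $1/(4\tau)$. By (4), $|V_1||V_1'|\le|V||V'|/2$. So each pair is involved in Case 2 only $O(\log K)$ times.

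### 5.5 Culling Clusters

**Move 5.** Suppose that no earlier move applies. We show that the clusters interact only through the strata, and that a small selection of them already witnesses $\theta\notin G\theta'$.

*Step 1: types.* Let $H$ be the group of all permutations of the strata that preserve each $G$-orbit on ordered pairs of strata. It permutes the strata within each orbit and preserves dominant orbitals.

Let $u$ lie in a large orbit, and let $A'$ be any stratum for which the dominant orbital of $A(u)\times A'$ is owned. Let $f(u,A')$ be the common entry of the ordinary pairs in $\{u\}\times A'$. The *type* of a cluster in a configuration records the following, up to renaming its points:

- the sizes, labels and strata of its points;
- the entries and orbitals of its internal pairs;
- the values $f(u,A')$.

The group $H$ acts on types by renaming strata. Call its orbits *species*. Let $\mathcal M_\omega$ and $\mathcal M'_\omega$ be the multisets of types of species $\omega$ in $\theta$ and $\theta'$.

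We claim that no $h\in H$ carries $\theta'$ to $\theta$ on the union of the small orbits and also satisfies
$$h\mathcal M'_\omega=\mathcal M_\omega \tag{5}$$
for every species occurring in $\theta$.

Both configurations have the same number of clusters, so such an $h$ would match all clusters. Combine the resulting bijections between clusters with the action of $h$ on the small orbits. This gives a permutation $\sigma$ of $\Omega$ that induces $h$.

Within a cluster, $\sigma$ preserves orbitals by the definition of type. All other pairs are ordinary, so their orbitals are determined by their strata and are preserved too. As $G$ is closed, $\sigma\in G$.

Every ordinary pair involving a large orbit has its entry recorded by $f$ at one of its endpoints, because Move 4 does not apply. Hence $\sigma\theta'=\theta$, a contradiction. This proves the claim.

*Step 2: few species suffice.* A *family* is a $G$-orbit of clusters. Its clusters partition a union of large orbits, and meet each of these orbits in sets of equal size. There are at least $1/\eta$ clusters in a family. The clusters of one species all lie in one family.

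Consider a family that covers $t_1$ orbits, from which there are $t_2$ channels in total. Let $H_0\le H$ fix every stratum of these $t_1$ orbits, and every stratum of the orbits at the other ends of the channels. Then $H_0$ is normal, with index at most $((2\tau)!)^{t_1+t_2}$. It fixes every type in the family, since the remaining values of $f$ come from orbitals on which both configurations are constant.

For each species in the family, the solutions of (5) form the empty set or a coset of a subgroup containing $H_0$. When we intersect such sets in turn, each strict decrease at least halves the intersection. So at most $\kappa(t_1+t_2)$ of the species occurring in $\theta$ give the same intersection as all of them.

Choose such species in every family, each with a representative cluster in $\theta$. The claim of Step 1 remains true with (5) required only for the chosen species.

*Step 3: marking the chosen species.* In each family, assign at most $\kappa$ chosen species to each channel, leaving at most $\kappa t_1$ unassigned. For each large orbit $V$, plan the following pins, using the orbitals from the start of the move.

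Start with $R_V=V$, and go through the species assigned to channels from $V$. Let $Q$ be the representative and $\Gamma$ the channel. If $Q\cap R_V=\emptyset$, do nothing. Otherwise choose $u\in Q\cap R_V$ and $c$ with $u\in Y(\Gamma,c)$, and put $Z=Y(\Gamma,c)\cap R_V$. Pin $c$ on $\Gamma$, locate $u$ in $Z$, and remove $Z$ from $R_V$.

The sets $Z$ are disjoint, so the plan has label cost at most $|V|$. It has load at most $\kappa$ on each channel from $V$.

If some plan ends with $|R_V|\le|V|/2$, carry out that plan alone and end the move. By (3), it splits $V$ into invariant sets of size at most $|V|/2$.

Otherwise carry out all the plans, and make two further kinds of pins.

- For each unassigned species, locate a point of its representative in the smallest orbit of the family. The total cost is at most $\kappa$ times the number of points in the family.
- For each stratum of each large orbit $V$, locate in $V$ two points of that stratum from different clusters. They exist because a cluster fills at most $1/40$ of a stratum. The cost is at most $4\tau|V|$.

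For every label pinned on a set in this step, *mark* all points of that set with that label.

*Step 4: discarding.* Keep the points whose orbits were small at the start of the move, the clusters containing a marked point, and the clusters that meet some $V$ but not $R_V$. Discard the rest. Replace $G$ by the group of all permutations of the kept set that preserve its current orbitals. This group is closed and preserves the current strata, restricted to the kept set.

We must check that the restricted configurations remain inequivalent. In the next two paragraphs, orbitals, strata and types are those from the start of the move. The pins have replaced $\theta'$ by a translate under the old group, which does not affect Steps 1 and 2.

After the pins, the sets $Y(\Gamma,c)$ that were used, the sets $R_V$ and the marks are the same whether computed from $\theta$ or from $\theta'$. Membership in them can be read from a point's orbit, its label and its values of $f$, in a way unchanged by $H$. So whether a cluster is kept depends only on its species, by the same rule in both configurations. The representatives are kept. Hence all clusters of the chosen species are kept in both.

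Suppose that an element $\sigma$ of the new group carried $\theta'$ to $\theta$. Every stratum has a kept point and $\sigma$ preserves orbitals, so $\sigma$ induces some $h\in H$. Every stratum of a large orbit has kept points in two clusters, so every value of $f$ at a kept point appears on a kept pair. Thus $\sigma$ transforms types by $h$, and (5) holds for all chosen species. This contradicts Steps 1 and 2.

Finally, each kept cluster lies in an invariant collection containing at most half of its old family. A label pin marks at most $\tau$ of at least $80\tau$ clusters, and fewer than half of the clusters meeting $V$ miss $R_V$. So $\phi$ drops by at least one at every point that was in a large orbit.

In both outcomes, Move 5 is affordable. It puts load at most $\kappa$ on a pair, and only if $\phi$ drops by at least one at its first endpoint.

### 5.6 Counting the Cost

The process ends, since every move decreases $\Phi$ except Case 2 of Move 4, which occurs finitely often.

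If it has not stopped when no large orbit remains, pin every value of $\theta$ on every orbit and orbital. This has load at most $\tau$ on sizes, load at most $\tau^2$ on entries, and label cost at most $\tau K$. A survivor would restrict to $\theta$, contrary to $\theta\notin G\theta'$. So we obtain a certificate.

Since $\Phi\le2K\log K$, the total label cost is $O(\kappa K\log K)$. Sizes are used only in the last step. The load on each entry is bounded as follows.

| Source | Occurrences per entry | Load per occurrence |
|---|---|---|
| Tidying | $O(\tau\log K)$ | $1$ |
| Move 4, Case 1 | $O(\eta^{-1}\log K)$, as an endpoint advances | $O(\tau\log K)$ |
| Move 4, Case 2 | $O(\log K)$ | $2$ |
| Move 5 | $O(\log K)$ | $\kappa$ |
| Last step | $1$ | $\tau^2$ |

This proves (2). Lemma 4 with $L=O(\tau\log K)$ completes the proof of Theorem 6. ∎

## 6 Discussion

Distinct degrees are not needed for subgraphs of nearly linear size to determine a stochastic block model. With ties of bounded size, or with bounded rank, the worst-case number of vertices lies between $2K$ and $O(K\log^2K)$.

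We have not proved a nearly linear bound for exact identification of every model. When the rank and all the products $s\tau_s$ are at least of order $K/\log^2K$, our exact bounds do not improve on [4]. Theorems 2 and 5(b) still apply in that case. They leave open only a rearrangement of a small fraction of the connection probabilities.

The bound on ties does two jobs in the proof. It makes the orbit of a located point small, and it lets each orbit and channel of a family mark a few clusters. The second keeps pace with the number of species needed in Move 5. A general bound by this method would have to handle large orbits that transmit constraints but carry no distinguishing label.

Finally, these are statements about exact densities. The certificates may expand into exponentially many subgraphs, and we prove no bound on their sensitivity to sampling error.

## References

[1] L. M. Gunderson, G. Bravo-Hermsdorff and P. Orbanz. The graph pencil method: mapping subgraph densities to stochastic block models. *NeurIPS*, 2023.

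[2] L. Lovász and V. T. Sós. Generalized quasirandom graphs. *J. Combin. Theory Ser. B* 98, 2008.

[3] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[4] A. Grzesik, D. Král' and O. Pikhurko. Forcing generalized quasirandom graphs efficiently. arXiv:2303.04041.

[5] J. Spencer. Quasirandom multitype graphs. In *An Irregular Mind*, Springer, 2010.

[6] A. Celisse, J.-J. Daudin and L. Pierre. Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electron. J. Stat.* 6, 2012.

[7] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[8] M. Furst, J. Hopcroft and E. Luks. Polynomial-time algorithms for permutation groups. *FOCS*, 1980.

[9] V. N. Zemlyachenko, N. M. Korneenko and R. I. Tyshkevich. Graph isomorphism problem. *J. Soviet Math.* 29, 1985.

[10] S. L. Gordon and L. J. Schulman. Hadamard extensions and the identification of mixtures of product distributions. *IEEE Trans. Inform. Theory* 68, 2022.

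[11] L. Babai. On the order of uniprimitive permutation groups. *Ann. of Math.* 113, 1981.

[12] S. Hordan, H. Derksen, M. Petrache and N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
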